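# A Short Proof of the Maiorov–Meir Approximation Bounds for Neural and Mixture Networks on $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maiorov and Meir showed that networks with $n$ hidden units approximate the Sobolev class of order $r$ on $\mathbb{R}^d$, with weight $\exp(-\sum_i|x_i|^\alpha)$, at the rate $n^{-(1-1/\alpha)r/d}$. We give a short, self-contained proof for all $1\le p\le\infty$. The theory of orthogonal polynomials behind their argument is replaced by one explicit integral, in which a band-limited kernel is multiplied by the exponential of a linear function. Convexity controls this integral in the weighted norm, and truncating the exponential series turns it into a polynomial. The proof works for every $\alpha>1$, needs weaker assumptions on the activation function, and also gives the bound for mixture networks.

**Key words:** Neural Networks, Mixture of Experts, Freud Weights, Jackson Inequality.

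## 1 Introduction

On a cube in $\mathbb{R}^d$, networks with one hidden layer of $n$ suitable smooth units approximate functions with $r$ derivatives at the rate $n^{-r/d}$. This was proved by Mhaskar [9], using the fact, also exploited by Leshno *et al.* [5], that polynomials are limits of networks of fixed size. Maiorov and Meir [8] obtained a counterpart on the whole space. For the weight $\exp(-\sum_i|x_i|^\alpha)$, $\alpha\ge2$, their main result (Theorem 3.2 of [8]) gives the rate $n^{-(1-1/\alpha)r/d}$ in every weighted $L_p$ norm. Their Theorem 4.1 gives the same rate for mixtures of experts.

The difficulty lies in a Jackson inequality for weighted polynomial approximation. In [8] it is derived from two univariate results quoted from Freud's theory: a Jackson–Favard inequality, and an estimate for de la Vallée Poussin means of orthogonal expansions. The univariate inequality is due to Freud for $\alpha\ge2$, and Levin and Lubinsky [6] supplied the estimates needed for $1<\alpha<2$. Lubinsky's survey [7, Sections 3 and 4] calls the technical details of its proofs "formidable" and presents four methods. These are one-sided $L_1$ approximation, de la Vallée Poussin means, the method of Kroó and Szabados [4], and that of Ditzian and Lubinsky [2]. The last avoids orthogonal polynomials for the weight by approximating first with a spline and then replacing the spline by a polynomial.

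Two recent contributions concern $L_2$. Koehler and Wu [3] use Fourier and complex analysis to obtain rates under general moment conditions. Bizeul and Klartag [1] use the heat flow to obtain the sharp Gaussian rate for strongly log-concave measures, which here corresponds to $p=\alpha=2$.

In this paper we prove both theorems of Maiorov and Meir without quoting any approximation theorem. The strategy is as follows. Write the weight as $w=e^{-Q}$. In unweighted approximation one convolves $f$ with a kernel whose Fourier transform has compact support (see [11]). Such a kernel decays too slowly to be integrated against a function that may grow like $1/w$. However, $Q$ is convex, so

$$w(\mathbf x)\,e^{\nabla Q(\mathbf y)\cdot(\mathbf x-\mathbf y)}\le w(\mathbf y).$$

We therefore multiply the kernel by this exponential. The weight then passes through the integral, and the usual error estimate by Taylor's formula applies. The result is still a superposition of exponentials in $\mathbf x$, so truncating their series gives a polynomial.

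The nearest earlier idea known to us is to approximate $1/w$ and $fw$ separately. It is described in [7, Section 3], where it is said to work only for a small class of weights. Here the substitute for $1/w$ is a single exponential, chosen anew at each point $\mathbf y$. Exponential tilting is familiar from large deviations, but we know of no earlier use of this kernel for the Jackson inequality. Our two auxiliary lemmas are essentially known. Lemma 2.1 is a weighted Hardy inequality [10] and plays the part of Freud's tail inequality [7, eq. (3.9)]. Lemma 3.1 is the finite difference construction of [5], [9] and [8]. The overall route, from functions to polynomials to networks, is that of [9] and [8].

Section 2 treats polynomials, Section 3 neural networks and Section 4 mixture networks. Section 5 compares the proof with earlier ones. The two auxiliary lemmas are proved in the appendices.

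Constants denoted by $c$ depend only on $d,r,p,\alpha$. Constants denoted by $C$ may depend on anything except the variables $\mathbf x,t$ and the step $h$. Both may change from line to line. Vectors are set in boldface, $|\mathbf x|$ is the Euclidean norm, and $|\mathbf k|=k_1+\dots+k_d$ for a multi-index $\mathbf k$.

## 2 Weighted Approximation by Polynomials

Fix integers $d,r\ge1$, and let $1\le p\le\infty$, $\alpha>1$ and $M>0$. Put

$$Q(\mathbf x)=\sum_{i=1}^d|x_i|^\alpha,\qquad w=e^{-Q},\qquad \|f\|_{p,w}=\|wf\|_{L_p(\mathbb{R}^d)}.$$

Let $L_{p,w}$ be the corresponding space. The class to be approximated is

$$W^{r,d}_{p,w}=\left\{f\ :\ \|D^{\mathbf k}f\|_{p,w}\le M,\ |\mathbf k|\le r\right\},$$

with derivatives taken in the weak sense. Let $\Pi_m$ denote the real polynomials of total degree less than $m$.

**Theorem 2.1** *For every $f\in W^{r,d}_{p,w}$ and $m\ge1$ there is a $P\in\Pi_m$ such that*

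$$\|f-P\|_{p,w}\le cM\,m^{-(1-\frac1\alpha)r}.$$

We measure the slope of $Q$ by the smooth function

$$\lambda(\mathbf x)=(1+|\mathbf x|^2)^{(\alpha-1)/2}\ge1 .$$

The first lemma, proved in Appendix A, says that each derivative may be traded for a factor $\lambda$.

**Lemma 2.1** *If $f\in W^{r,d}_{p,w}$, then the function $G=\sum_{|\mathbf k|\le r}\lambda^{r-|\mathbf k|}|D^{\mathbf k}f|$ satisfies $\|G\|_{p,w}\le cM$.*

### 2.1 Approximating smooth functions by exponentials

Fix an even smooth function $\chi:\mathbb{R}\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1,1]$. Write $\chi(\boldsymbol\xi)=\prod_i\chi(\xi_i)$ and

$$K(\mathbf u)=(2\pi)^{-d}\int\chi(\boldsymbol\xi)\,e^{\mathrm i\boldsymbol\xi\cdot\mathbf u}\,d\boldsymbol\xi .$$

This is a real Schwartz function whose Fourier transform equals $1$ near the origin. Hence

$$\int K(\mathbf u)\,q(\mathbf u)\,d\mathbf u=q(\mathbf 0)\qquad\text{for every polynomial }q. \tag{1}$$

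Since $\nabla Q$ need not be smooth on the coordinate hyperplanes, we replace it by the smooth field $\mathbf v$ with components $v_i(\mathbf y)=(1-\chi(y_i))\,\partial_iQ(\mathbf y)$. Direct differentiation gives

$$|D^{\mathbf k}\mathbf v|\le c\lambda\qquad(|\mathbf k|\le r). \tag{2}$$

By the convexity of $|t|^\alpha$, and because $\chi(t)|t|^\alpha\le1$,

$$v_i(\mathbf y)(x_i-y_i)\le(1-\chi(y_i))\left(|x_i|^\alpha-|y_i|^\alpha\right)\le|x_i|^\alpha-|y_i|^\alpha+1 .$$

Summing over $i$ gives the key inequality

$$w(\mathbf x)\,e^{\mathbf v(\mathbf y)\cdot(\mathbf x-\mathbf y)}\le e^d\,w(\mathbf y)\qquad(\mathbf x,\mathbf y\in\mathbb{R}^d). \tag{3}$$

For $R\ge1$ put $\sigma=R^{\alpha-1}$. Our approximation to $f\in W^{r,d}_{p,w}$ is

$$F(\mathbf x)=\int_{|\mathbf y|\le R}\sigma^dK\big(\sigma(\mathbf x-\mathbf y)\big)\,e^{\mathbf v(\mathbf y)\cdot(\mathbf x-\mathbf y)}f(\mathbf y)\,d\mathbf y . \tag{4}$$

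**Lemma 2.2** $\ \|f-F\|_{p,w}\le cM\sigma^{-r}$.

PROOF For fixed $\mathbf x,\mathbf u\in\mathbb{R}^d$ and $0\le t\le1$, set

$$\mathbf y=\mathbf x-t\mathbf u,\qquad \theta(t)=t\,\mathbf u\cdot\mathbf v(\mathbf y)=\mathbf v(\mathbf y)\cdot(\mathbf x-\mathbf y),\qquad \psi(t)=e^{\theta(t)}f(\mathbf y).$$

By the chain rule, the Taylor sum $q_{\mathbf x}(\mathbf u)=\sum_{j<r}\psi^{(j)}(0)\,\sigma^{-j}/j!$ is a polynomial in $\mathbf u$, and $q_{\mathbf x}(\mathbf 0)=f(\mathbf x)$. Substituting $\mathbf y=\mathbf x-\mathbf u/\sigma$ in (4) and using (1), we get

$$F(\mathbf x)-f(\mathbf x)=\int K(\mathbf u)\,\big[E_1(\mathbf x,\mathbf u)-E_2(\mathbf x,\mathbf u)\big]\,d\mathbf u, \tag{5}$$

where

$$E_1=\psi(1/\sigma)-q_{\mathbf x}(\mathbf u),\qquad E_2=\psi(1/\sigma)\,\mathbf 1_{\{|\mathbf x-\mathbf u/\sigma|>R\}} .$$

We first bound $E_1$. For $1\le j\le r$, (2) gives

$$|\theta^{(j)}(t)|\le c\left(|\mathbf u|^j+|\mathbf u|^{j+1}\right)\lambda(\mathbf y)\le c\left[(1+|\mathbf u|)^2\lambda(\mathbf y)\right]^j .$$

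The last expression also bounds $e^{-\theta}|(e^\theta)^{(j)}|$, because $e^{-\theta}(e^\theta)^{(j)}$ is a sum of products of derivatives of $\theta$ whose orders add up to $j$. Leibniz's rule then gives

$$|\psi^{(r)}(t)|\le c\,(1+|\mathbf u|)^{2r}e^{\theta(t)}G(\mathbf y).$$

By Taylor's formula with integral remainder and (3),

$$w(\mathbf x)|E_1|\le c\,(1+|\mathbf u|)^{2r}\,\sigma^{1-r}\int_0^{1/\sigma}(wG)(\mathbf x-t\mathbf u)\,dt. \tag{6}$$

(With weak derivatives, Taylor's formula for $\psi$ holds for almost every $(\mathbf x,\mathbf u)$. Indeed, it holds for mollifications of $f$, and both of its sides converge locally in $L_1(\mathbb{R}^{2d})$.)

Next, outside the ball of radius $R$ we have $\lambda\ge\sigma$, and so $|f|\le\sigma^{-r}G$. By (3) again,

$$w(\mathbf x)|E_2|\le e^d\sigma^{-r}\,(wG)(\mathbf x-\mathbf u/\sigma). \tag{7}$$

The $L_p$ norm is translation invariant. Minkowski's integral inequality, applied to (5)–(7), therefore yields

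$$\|F-f\|_{p,w}\le c\,\sigma^{-r}\|G\|_{p,w}\int|K(\mathbf u)|(1+|\mathbf u|)^{2r}d\mathbf u .$$

The integral is finite, and Lemma 2.1 completes the proof. □

### 2.2 Approximating exponentials by polynomials

**Proof of Theorem 2.1:** Inserting the definition of $K$ in (4) gives

$$F(\mathbf x)=(2\pi)^{-d}\int_{|\mathbf y|\le R}\int_{[-\sigma,\sigma]^d}f(\mathbf y)\,\chi(\boldsymbol\xi/\sigma)\,e^{z}\,d\boldsymbol\xi\,d\mathbf y,\qquad z=(\mathbf v(\mathbf y)+\mathrm i\boldsymbol\xi)\cdot(\mathbf x-\mathbf y).$$

Define $P$ by the same formula with $e^z$ replaced by $\sum_{k<m}z^k/k!$. Since $z$ is affine in $\mathbf x$, this is a polynomial of degree less than $m$. It is real because $\chi$ is even.

On the domain of integration, $|z|\le c\sigma(|\mathbf x|+R)$ by (2). Since $\sigma^{\alpha/(\alpha-1)}=\sigma R=R^\alpha$, Young's inequality gives $e|z|\le\frac12Q(\mathbf x)+cR^\alpha$. Consequently

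$$\Big|\sum_{k\ge m}\frac{z^k}{k!}\Big|\le e^{-m}\sum_{k\ge0}\frac{(e|z|)^k}{k!}\le e^{cR^\alpha-m}\,w(\mathbf x)^{-1/2}.$$

By Hölder's inequality, the integral of $|f(\mathbf y)|$ over the same domain is at most

$$(2\sigma)^d(2R)^de^{dR^\alpha}M\le Me^{cR^\alpha}.$$

As $w^{1/2}\in L_p$, there is a constant $A>0$, depending only on $d,r,p,\alpha$, such that

$$\|F-P\|_{p,w}\le cM\,e^{AR^\alpha-m}. \tag{8}$$

If $m\ge2A$, choose $R=(m/(2A))^{1/\alpha}$. Lemma 2.2 and (8) give

$$\|f-P\|_{p,w}\le cM\left(m^{-(1-\frac1\alpha)r}+e^{-m/2}\right)\le cM\,m^{-(1-\frac1\alpha)r}.$$

If $m<2A$, take $P=0$ instead and enlarge $c$. □

## 3 Approximation by Neural Networks

For an activation function $\phi:\mathbb{R}\to\mathbb{R}$, the networks with $n$ hidden units form the class

$$\mathcal H_n=\Big\{\sum_{k=1}^nc_k\,\phi(\mathbf a_k\cdot\mathbf x+b_k)\ :\ \mathbf a_k\in\mathbb{R}^d,\ b_k,c_k\in\mathbb{R}\Big\}.$$

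For two classes of functions we write $\operatorname{dist}\{\mathcal F,\mathcal G,L_{p,w}\}=\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|f-g\|_{p,w}$.

**Assumption 3.1** *The function $\phi$ is Borel measurable and $|\phi(t)|\le C(1+|t|)$. There is a point $b$ at which the derivatives $\phi^{(k)}(b)$, $k\ge1$, all exist and are nonzero.*

In [8] each derivative of $\phi$ is assumed to be bounded on $\mathbb{R}$, and $\inf_{k\ge1}|\phi^{(k)}(b)|>0$. Those hypotheses imply Assumption 3.1.

### 3.1 Approximating polynomials by networks

**Theorem 3.1** *Under Assumption 3.1, $\operatorname{dist}\{\Pi_m,\mathcal H_n,L_{p,w}\}=0$ whenever $n\ge m^d$.*

This follows from a pointwise estimate, proved in Appendix B. Let $\Lambda=\{0,\dots,m-1\}^d$. Let $V_h$ be the span of the constant $1$ and the functions $\phi(b+h\,\mathbf l\cdot\mathbf x)$ with $\mathbf l\in\Lambda\setminus\{\mathbf 0\}$.

**Lemma 3.1** *Under Assumption 3.1, for each $P\in\Pi_m$ there are functions $N_h\in V_h$, $h>0$, such that*

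$$|N_h(\mathbf x)-P(\mathbf x)|\le Ch\,(1+|\mathbf x|)^m\qquad(\mathbf x\in\mathbb{R}^d).$$

**Proof of Theorem 3.1:** Since $\phi\not\equiv0$, any constant is realized by one unit with $\mathbf a_k=\mathbf 0$. Thus $V_h\subset\mathcal H_n$. Since $(1+|\mathbf x|)^m\in L_{p,w}$, Lemma 3.1 gives $\|N_h-P\|_{p,w}\to0$ as $h\to0$. □

We now obtain the main theorem of [8].

**Theorem 3.2** *Let $1\le p\le\infty$ and $\alpha>1$, and let Assumption 3.1 hold. Then for every $n\ge1$,*

$$\operatorname{dist}\left\{W^{r,d}_{p,w},\mathcal H_n,L_{p,w}\right\}\le cM\,n^{-(1-\frac1\alpha)\frac rd}.$$

PROOF Apply Theorems 2.1 and 3.1 with $m=\lfloor n^{1/d}\rfloor\ge\frac12n^{1/d}$. □

## 4 Approximation by Mixture Networks

For a positive activation function, the mixture networks of [8] are

$$\mathcal G_n=\left\{\frac{\sum_{k=1}^nc_k\,\phi(\mathbf a_k\cdot\mathbf x+b_k)}{\sum_{k=1}^n\phi(\mathbf a_k\cdot\mathbf x+b_k)}\ :\ \mathbf a_k\in\mathbb{R}^d,\ b_k,c_k\in\mathbb{R}\right\}.$$

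The networks of Lemma 3.1 have small inner weights, so the corresponding denominator is nearly constant. They can therefore be used again.

**Theorem 4.1** *Let $1\le p\le\infty$ and $\alpha>1$, and let $\phi>0$ satisfy Assumption 3.1. Then for every $n\ge1$,*

$$\operatorname{dist}\left\{W^{r,d}_{p,w},\mathcal G_n,L_{p,w}\right\}\le cM\,n^{-(1-\frac1\alpha)\frac rd}.$$

PROOF Let $m=\lfloor n^{1/d}\rfloor$. By Theorem 2.1 it suffices to show that each $P\in\Pi_m$ is a limit in $L_{p,w}$ of elements of $\mathcal G_n$. List the points of $\Lambda$ as $\mathbf l_1,\dots,\mathbf l_n$, repeating $\mathbf 0$ if necessary, and put

$$S_h(\mathbf x)=\sum_{k=1}^n\phi(b+h\,\mathbf l_k\cdot\mathbf x).$$

One of the summands is the constant $\phi(b)>0$. Hence the summands span $V_h$, and $S_h\ge\phi(b)$. With $N_h$ from Lemma 3.1, the function $g_h=n\phi(b)N_h/S_h$ belongs to $\mathcal G_n$.

Assumption 3.1 gives $|\phi(b+t)-\phi(b)|\le C|t|$ for all $t$, so $|S_h-n\phi(b)|\le Ch|\mathbf x|$. Therefore

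$$|g_h-P|\le\frac{n\phi(b)\,|N_h-P|+|n\phi(b)-S_h|\,|P|}{S_h}\le Ch\,(1+|\mathbf x|)^m .$$

It follows that $\|g_h-P\|_{p,w}\to0$ as $h\to0$. □

Theorem 4.1 of [8] concerns $\phi(t)=(1+e^{-t})^{-1}$. This function is positive, bounded, real analytic and not a polynomial. Each of its derivatives thus has at most countably many zeros, and Assumption 3.1 holds at any $b$ outside these zero sets.

## 5 Discussion

The proof of Theorem 3.2 in [8] imports the univariate Jackson–Favard inequality, the estimate for de la Vallée Poussin means, and bounds on the zeros and leading coefficients of orthogonal polynomials. It then iterates the first of these and proceeds one coordinate at a time. Here all of this is replaced by formula (4), whose analysis uses convexity, Hardy's inequality and Taylor's formula. The same calculation covers every $d$, $r$, $p$ and $\alpha$. It also does without the other usual tools for weighted Jackson theorems [7], namely Christoffel functions, restricted range inequalities, splines and polynomial approximations of the weight.

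The passage to networks is shorter because the estimate in Lemma 3.1 holds on all of $\mathbb{R}^d$, so neither coefficient bounds nor a splitting of the domain are needed. The same estimate handles mixtures, in place of the three additional lemmas of [8, Section 4].

The earlier methods give results that we have not attempted, such as estimates by moduli of smoothness for general Freud weights [2] and a sharp dimension-free constant [1]. We have also not considered the lower bound that [8] quotes without proof.

## Appendix A

**Proof of Lemma 2.1:** First let $d=1$ and let $g$ be locally absolutely continuous. For $t>0$, the identity $g(t)=g(0)+\int_0^tg'$ gives

$$t^{\alpha-1}|wg|(t)\le t^{\alpha-1}w(t)|g(0)|+\int_0^t\kappa(t,s)\,|wg'|(s)\,ds,\qquad \kappa(t,s)=t^{\alpha-1}e^{s^\alpha-t^\alpha}.$$

We have $\int_s^\infty\kappa(t,s)\,dt=1/\alpha\le1$. Also $\int_0^t\kappa(t,s)\,ds\le1$, because $t^\alpha-s^\alpha\ge t^{\alpha-1}(t-s)$ for $0\le s\le t$. By Hölder's inequality and Fubini's theorem (Schur's test), the integral operator has norm at most $1$ on every $L_p(0,\infty)$. Moreover,

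$$|g(0)|\le\int_0^1\left(|g|+|g'|\right)\le c\left(\|g\|_{p,w}+\|g'\|_{p,w}\right).$$

Treating $t<0$ by reflection, we obtain

$$\big\||t|^{\alpha-1}g\big\|_{p,w}\le c\left(\|g\|_{p,w}+\|g'\|_{p,w}\right).$$

For general $d$ and weakly differentiable $g$, apply this on almost every line parallel to each axis. Since $w$ is a product and $\lambda\le c\,(1+\sum_i|x_i|^{\alpha-1})$, it follows that

$$\|\lambda g\|_{p,w}\le c\Big(\|g\|_{p,w}+\sum_i\|\partial_ig\|_{p,w}\Big).$$

Take $g=\lambda^jD^{\mathbf k}f$ with $j+|\mathbf k|<r$. As $|\nabla\lambda|\le c\lambda$, we get

$$\|\lambda^{j+1}D^{\mathbf k}f\|_{p,w}\le c\Big(\|\lambda^jD^{\mathbf k}f\|_{p,w}+\sum_i\|\lambda^j\partial_iD^{\mathbf k}f\|_{p,w}\Big).$$

Induction on $j$ gives $\|\lambda^jD^{\mathbf k}f\|_{p,w}\le cM$ whenever $j+|\mathbf k|\le r$. □

## Appendix B

**Proof of Lemma 3.1:** Since $V_h$ is a linear space containing the constants, we may assume that $P=\mathbf x^{\mathbf s}$, where $k=|\mathbf s|$ satisfies $1\le k<m$. For all real $t$,

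$$\Big|\phi(b+t)-\sum_{j=0}^k\frac{\phi^{(j)}(b)}{j!}\,t^j\Big|\le C|t|^{k+1}. \tag{9}$$

Near $t=0$ this is Taylor's theorem, and elsewhere it follows from the growth bound on $\phi$.

For a function $g$ of $\mathbf l$, consider the mixed difference

$$\Delta g=\sum_{\mathbf 0\le\mathbf l\le\mathbf s}(-1)^{k-|\mathbf l|}\prod_{i=1}^d\binom{s_i}{l_i}\;g(\mathbf l).$$

It sends $\mathbf l^{\mathbf s}$ to $\mathbf s!=\prod_is_i!$. It annihilates every other monomial $\mathbf l^{\mathbf j}$ with $|\mathbf j|\le k$, since then $j_i<s_i$ for some $i$.

Put $t=h\,\mathbf l\cdot\mathbf x$ in (9). The Taylor sum becomes a polynomial in $\mathbf l$ of degree at most $k$, in which $\mathbf l^{\mathbf s}$ has the coefficient $h^k\phi^{(k)}(b)\,\mathbf x^{\mathbf s}/\mathbf s!$. Hence

$$\left|\Delta\big[\phi(b+h\,\mathbf l\cdot\mathbf x)\big]-h^k\phi^{(k)}(b)\,\mathbf x^{\mathbf s}\right|\le C\,h^{k+1}|\mathbf x|^{k+1}.$$

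The function $N_h=\Delta[\phi(b+h\,\mathbf l\cdot\mathbf x)]\big/\big(h^k\phi^{(k)}(b)\big)$ lies in $V_h$, and it satisfies the required bound because $k+1\le m$. □
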